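\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eval}{e_{\rm val}}
\newcommand{\evec}{e_{\rm vec}}
\newcommand{\eres}{e_{\rm res}}

\begin{document}
\begin{frontmatter}

\title{Spectral Convergence of Fractional Diffusion Maps with Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we prove that the fractional diffusion maps of Antil, Berry and Harlim converge spectrally, for every order $\beta\in(0,2)$, on compact manifolds with or without boundary. The earlier consistency theorem was pointwise and assumed a bound on the quadrature error. We give rates for the eigenvalues, the eigenvectors and the resolvent, and we correct the identification of the limit. The limit is a singular integral operator, which equals the regional fractional Laplacian on convex domains, as was conjectured, and differs from the spectral fractional Laplacian on every smooth closed manifold. For the original kernel with length scale $\sigma$, the eigenvalue bias has the sharp order $\sigma^{\min(1,2-\beta)}$, up to logarithms when $\beta\le1$. We construct a positive kernel whose bias is $\mathcal{O}(\sigma)$ for every $\beta$. Combined with a new quadrature, it recovers the eigenvalues with error $\mathcal{O}(h)$ from any data set with covering radius $h$. No algorithm does better in the worst case. For $N$ random samples from an unknown Lipschitz domain, the resulting rate $(\log N/N)^{1/d}$ has the minimax exponent.
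\end{abstract}

\end{frontmatter}

\section{Introduction}

Kernel methods in manifold learning describe a data set through the leading eigenvectors of a matrix of pairwise affinities. To interpret these eigenvectors, one needs to know which operator on the underlying manifold they approximate, and how accurately. For rapidly decaying kernels, such as those of diffusion maps \cite{CL}, the operator is a weighted Laplace--Beltrami operator and there is a detailed theory \cite{BIK,GGHS}. With $N$ samples from a sufficiently smooth density in dimension $d$, the eigenvalue error is at most of order $N^{-2/(d+4)}$ \cite{GLV,Divol}. Much less is known for kernels with polynomial tails, for which distant points continue to interact in the limit.

Antil, Berry and Harlim \cite{ABH} introduced fractional diffusion maps, which evaluate the kernel $t^{-d/\beta}(1+r/t^{1/\beta})^{-d-\beta}$, $0<\beta<2$, on shortest path distances $r$. Their main theorem \cite[Theorem~3.11]{ABH} asserts that the discrete generator converges pointwise to $(-\Delta)^{\beta/2}$ as $t\to0$. It assumes that the quadrature error is $o(t)$, and its proof takes the relative error of the distances to be $o(t^{1+(d+2)/\beta})$. It does not cover the eigenvalues and eigenvectors which the algorithm returns. For flat domains with boundary, a numerical experiment led the authors to conjecture that the limit is the regional fractional Laplacian.

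The goal of this paper is to replace that theorem by a quantitative spectral one. We first need to correct the limit. It is the operator with jump kernel $d_g(x,y)^{-d-\beta}$, where $d_g$ is the geodesic distance, and on a smooth closed manifold this is never a multiple of $(-\Delta)^{\beta/2}$. Our main result, Theorem~\ref{main}, bounds the errors in the eigenvalues, eigenspaces and resolvent of this operator on manifolds with Lipschitz boundary. The relative error of the distances only has to tend to zero, independently of $t$. As a consequence, the unmodified algorithm of \cite{ABH} converges spectrally on random samples whenever $\sigma=t^{1/\beta}\to0$ and $N\sigma^d/\log N\to\infty$ (Theorem~\ref{original}). This proves the conjecture on convex domains. With Euclidean distances in place of shortest paths, it holds on all Lipschitz domains.

The eigenvalue bias of the original kernel has the sharp exponent $\min(1,2-\beta)$ in $\sigma$, which degenerates as $\beta\to2$. We remove this loss by changing the kernel near the origin. Together with a quadrature on estimated tangent planes, this gives eigenvalue error $\mathcal{O}(h)$ for every $\beta$, from any data set with covering radius $h$ (Theorem~\ref{optimal}). No smoothness of a sampling density is involved. We show that this rate is optimal among all algorithms in the worst case, and that its exponent is minimax for random samples (Theorem~\ref{minimax}).

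We are not aware of an earlier spectral convergence rate for these kernels on point clouds. Convergence without rates of Markov chains to symmetric jump processes was proved on lattices in \cite{HK} and on metric measure spaces in \cite{CKK}. Rates are known in the homogenization of stable-like operators on $\mathbb{Z}^d$ and $\mathbb{R}^d$ \cite{CCKW,PSSZ}, where the geometry is given and there is no boundary. Our resolvent exponent $\min(\beta,2-\beta)$ also occurs in \cite{PSSZ}. Fractional powers of local graph Laplacians \cite{DSST,WT} approximate the spectral fractional Laplacian, which is a different operator. Our main tool is a regularity estimate that is uniform in the bandwidth. It adapts Savar\'e's variational difference quotient method \cite{Savare}, which was applied to the fractional Dirichlet problem in \cite{ASSS,BN}. Here the method also bounds the energy near the boundary, and this allows errors of order one in the weights there.

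In Section~\ref{prelim}, we introduce the kernels and identify their limit. In Section~\ref{theory}, we prove the main theorem. In Section~\ref{application}, we apply it to the original algorithm and to the new one. Section~\ref{examples} contains the examples that give the lower bounds, and Section~\ref{conclusion} lists what remains open. Three geometric lemmas are proved in \ref{proofs}.

\section{Notation and preliminaries}\label{prelim}

\subsection{Notation}

Throughout, $\M\subset\mathbb{R}^n$ is compact and is the closure of a connected Lipschitz domain in a $d$-dimensional embedded $C^3$ submanifold. The boundary may be empty. We write $d_g$ for the length metric of $\M$, and $\rho(x,y)$ for either $d_g(x,y)$ or $|x-y|$. These two metrics are comparable, and balls of radius $r\le1$ in $\M$ have volume comparable to $r^d$. Integrals are taken with respect to volume, $|V|$ is the volume of $V$, and $\|\cdot\|$ is the norm of $L^2(\M)$ or the corresponding operator norm. The strip $S_r=\{x\in\M:\dist(x,\partial\M)<r\}$ has volume at most $Cr$.

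We fix $\beta\in(0,2)$ and set $p=d+\beta$. The positive constants $c,C$ may depend on $d$, on $\beta$, on the index $k$ of the eigenvalue under discussion and on the constants in the hypotheses. They depend on $\M$ through the bounds on a finite atlas, including the Lipschitz character of the boundary. Constants in eigenvector estimates also depend on a spectral gap. We write $f\asymp g$ for $cg\le f\le Cg$. The bandwidth $\sigma>0$ is always sufficiently small, and we set
\[
\ell=\log(1/\sigma),\qquad \theta(x)=\frac{\sigma}{\sigma+\dist(x,\partial\M)},
\]
with $\theta=0$ if there is no boundary. In the notation of \cite{ABH}, $\sigma=\sqrt\epsilon=t^{1/\beta}$.

The following flows will take the place of translations.

\begin{lemma}[Inward flows]\label{flows}
There is a finite family of flows $T_s:\M\to\M$, $s\ge0$, with $T_{s+s'}=T_s\circ T_{s'}$, such that the following hold for $s\le2$.
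\begin{enumerate}
\item[(i)] $T_s$ is injective with Jacobian $e^{\mathcal{O}(s)}$. Moreover $\rho(x,T_sx)\le Cs$ and $\rho(T_sx,T_sy)\le e^{Cs}\rho(x,y)$.
\item[(ii)] The set $Z_s=\M\setminus T_s\M$ has volume at most $Cs$. For $s\le c$, the sets $Z_s$ of the different flows cover $S_{cs}$.
\item[(iii)] Finitely many charts cover $\M$, and on a neighborhood of each the translations $x\mapsto x+se_j$, $1\le j\le d$, $s\le c$, agree with flows of the family.
\item[(iv)] Let $\omega(u,r)=\max_T\sup_{s\le r}\|u\circ T_s-u\|$. For $r\le c$,
\[
\iint_{\rho\le r}(u(x)-u(y))^2\le Cr^d\,\omega(u,Cr)^2 .
\]
\end{enumerate}
\end{lemma}

See \ref{proofs} for the proof.

\subsection{Nonlocal kernels and their limit}

\begin{definition}[Original and corrected kernels]
Let $\Psi(s)=s^{-p}$ for $s\ge1$ and $\Psi(s)=1+p(1-s)$ for $0\le s\le1$. The \emph{original} and \emph{corrected} profiles are
\[
\Phi_0(s)=(1+s)^{-p},\qquad
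\Phi_1(s)=\frac{2^{2-\beta}\Psi(s)-2^{-p}\Psi(s/2)}{2^{2-\beta}-1}.
\]
For either profile $\Phi$, we set $J_\sigma(r)=\sigma^{-p}\Phi(r/\sigma)$.
\end{definition}

For $\Phi_0$, the function $tJ_\sigma$ is the kernel of \cite{ABH}. The corrected kernel is a Richardson extrapolation between the bandwidths $\sigma$ and $2\sigma$. Since $-\Psi'(s)=p\max(1,s)^{-p-1}$, the profile $\Phi_1$ is $C^1$ and decreasing. It equals $s^{-p}$ for $s\ge2$, so it is positive. Both kernels satisfy
\begin{equation}\label{Jbounds}
J_\sigma(r)\asymp(\sigma+r)^{-p},\qquad 0\le-J_\sigma'\le\frac{CJ_\sigma}{\sigma+r},\qquad
|J_{\sigma/2}-J_\sigma|\le\frac{C\sigma J_\sigma}{\sigma+r}.
\end{equation}
The last bound also holds for the difference of the two kernels at the same $\sigma$. Unless a profile is specified, our statements hold for both. We define
\[
\Gamma u(x)=\int(u(x)-u(y))^2J_\sigma(\rho(x,y))\,dy,\qquad \cE_\sigma(u)=\frac12\int\Gamma u,
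\]
and $\cA(u)=\cE_\sigma(u)+\|u\|^2$. The same letters denote the associated bilinear forms. Let $\cL_\sigma$ be the bounded operator with form $\cE_\sigma$, let $\cR_\sigma=(1+\cL_\sigma)^{-1}$, and let $\lambda_{k,\sigma}$ be the $k$-th min-max value of $\cL_\sigma$.

\begin{definition}[Limiting operator]
We denote by $\cL$ the self-adjoint operator of the closed form
\[
\cE(u)=\frac12\iint\frac{(u(x)-u(y))^2}{\rho(x,y)^{d+\beta}}\,dx\,dy,\qquad u\in H^{\beta/2}(\M),
\]
and we set $\cR=(1+\cL)^{-1}$. For $f\in C^2$ and an interior point $x$, we also write $\cL f(x)=\mathrm{P.V.}\int(f(x)-f(y))\rho(x,y)^{-p}\,dy$.
\end{definition}

The space $H^{\beta/2}(\M)$ consists of all $u\in L^2$ with $\cE(u)<\infty$, and it embeds compactly in $L^2$. Hence $\cL$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ tending to infinity. By \eqref{Jbounds}, $\lambda_{k,\sigma}\le C\lambda_k$, and testing with $k$ disjointly supported Lipschitz functions gives $\lambda_k\le C$.

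If $\M\subset\mathbb{R}^d$ and $\rho$ is Euclidean, then $\cL$ is the regional fractional Laplacian with its natural boundary condition, up to a normalizing constant. The same is true for $\rho=d_g$ if $\M$ is convex. On closed manifolds, $(-\Delta)^{\beta/2}$ has a singular integral representation with a remainder \cite{ACM}. The next lemma shows that some remainder is always present.

\begin{lemma}[The limit is not the spectral fractional Laplacian]\label{notspectral}
Let $\M$ be smooth and closed, and let $\rho=d_g$. There are no constant $\gamma\ne0$ and function $V$ with $\gamma\cL+V=(-\Delta)^{\beta/2}$.
\end{lemma}

\begin{proof}
The operator $(-\Delta)^{\beta/2}$ is pseudodifferential \cite{Seeley}, so its kernel is smooth off the diagonal. Equality would therefore make $d_g(x,\cdot)$ smooth on $\M\setminus\{x\}$. Its gradient would then vanish at a point farthest from $x$. However, its derivative along a unit speed minimizing geodesic from $x$ to that point is one.
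\end{proof}

Thus the limit in \cite[Theorem~3.11]{ABH} has to be changed. The function $V$ accounts for any normalization of the diagonal of the kernel matrix.

\section{Convergence of nonlocal diffusion maps}\label{theory}

We will regard the matrix built from the data as a perturbation of $\cL_\sigma$. The perturbation is of order one at distances below $\sigma$ and near the boundary. We first show that the relevant functions have little energy in these regions.

\subsection{Regularity uniformly in the bandwidth}

Let $W_Rv(x)$ be the average of $v$ with weight $(R-\rho(x,\cdot))_+$. If $\sigma\le R\le1$, then $J_\sigma(r)\ge cR^{-p}$ for $r\le CR$. Jensen's inequality gives
\begin{equation}\label{average}
v(x)^2\le CR^\beta\,\Gamma v(x)+2(W_Rv(x))^2 .
\end{equation}
Similarly, comparing $v(x)$ and $v(T_sx)$ with $v(y)$ and averaging over $y\in B(x,r)$ gives
\begin{equation}\label{shift}
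\|v\circ T_s-v\|^2\le Cr^\beta\cE_\sigma(v)\qquad\text{for }s,\sigma\le r\le1 .
\end{equation}
Fix $B>0$ and let $\mathcal{F}_B$ be the spectral subspace of $\cL_\sigma$ for $[0,B]$. If $R$ is small in terms of $B$ and $\sigma\le R$, then \eqref{average} yields $\|v\|^2\le4\|W_Rv\|^2$ on $\mathcal{F}_B$. Summing over an orthonormal basis, we obtain
\begin{equation}\label{dimension}
\dim\mathcal{F}_B\le4\|W_R\|_{\rm HS}^2\le C_B .
\end{equation}
In particular, for small $\sigma$, $\lambda_{k,\sigma}$ is an isolated eigenvalue of finite multiplicity.

We measure regularity by
\[
P(u,r)=\max_T\sup_{s\le r}\Big[\cA(u\circ T_s-u)+\int_{Z_s}(\Gamma u+u^2)\Big].
\]
By Lemma~\ref{flows}(ii),
\begin{equation}\label{strip}
\int_{S_r}(\Gamma u+u^2)\le CP(u,Cr)\qquad\text{for }r\le c.
\end{equation}
Let $\Lambda(r)$ equal $r^{(\beta-1)/2}$ if $\beta<1$, $\log(e/r)$ if $\beta=1$, and $1$ if $\beta>1$.

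\begin{lemma}[Uniform regularity]\label{regularity}
Let $\sigma\le r\le1$.
\begin{enumerate}
\item[(a)] If $u=\cR_\sigma f$ with $\|f\|=1$, then $P(u,r)+\omega(u,r)\le Cr\Lambda(r)^2$.
\item[(b)] If $u$ is a normalized eigenfunction of $\cL_\sigma$ with eigenvalue at most $B$, and $\sigma\le c_B$, then $P(u,r)\le C_Br$ and $\omega(u,r)\le C_Br\Lambda(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{flows}(i) and \eqref{Jbounds}, $J_\sigma(\rho(x,y))\le(1+Cs)J_\sigma(\rho(T_sx,T_sy))$. A change of variables therefore gives
\[
\cA(u\circ T_s)\le(1+Cs)\int_{T_s\M}\big(\tfrac12\Gamma u+u^2\big)
\le(1+Cs)\cA(u)-\frac12\int_{Z_s}(\Gamma u+u^2).
\]
Let $u=\cR_\sigma f$ and $v=u\circ T_s-u$. Then $\cA(u)\le\|f\|^2$ and $\cA(v)=\cA(u\circ T_s)-\cA(u)-2\langle f,v\rangle$, so
\begin{equation}\label{savare}
\cA(v)+\frac12\int_{Z_s}(\Gamma u+u^2)\le Cs\|f\|^2-2\langle f,v\rangle .
\end{equation}
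The identity $2v=(u\circ T_{2s}-u)-(v\circ T_s-v)$ and \eqref{shift} give an inequality of Marchaud type,
\begin{equation}\label{marchaud}
\omega(u,r)\le\tfrac12\omega(u,2r)+Cr^{\beta/2}P(u,r)^{1/2}.
\end{equation}

(a) Put $y(r)=1+\omega(u,r)/r$. By \eqref{savare}, $P(u,r)\le Cr\,y(r)$. Then \eqref{marchaud} gives $y(r)\le y(2r)+Cr^{(\beta-1)/2}y(r)^{1/2}$, which implies
\[
y(r)^{1/2}\le y(2r)^{1/2}+Cr^{(\beta-1)/2}.
\]
We iterate up to a scale of order one, where $y\le C$. This gives $y(r)\le C\Lambda(r)^2$, as required.

(b) Now $f=\nu u$ with $1\le\nu\le1+B$, and
\[
-2\langle u,v\rangle=\|v\|^2+\|u\|^2-\|u\circ T_s\|^2\le\|v\|^2+\int_{Z_s}u^2+Cs .
\]
The kernel of $W_R$ is bounded and Lipschitz. Hence $|W_Ru|\le C_R$, and a change of variables gives $|W_Rv|\le C_R(s+\int_{Z_s}|u|)\le C_R\sqrt s$. By \eqref{average} and $|Z_s|\le Cs$,
\[
\|v\|^2+\int_{Z_s}u^2\le CR^\beta\Big(\cA(v)+\int_{Z_s}\Gamma u\Big)+C_Rs .
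\]
Choose $R$ with $C(1+B)R^\beta\le1/4$, and let $\sigma\le R$. The first term on the right is then absorbed into the left side of \eqref{savare}. Thus $P(u,r)\le C_Br$, and iterating \eqref{marchaud} gives the bound on $\omega$.
\end{proof}

Our rates will be expressed through the functions
\[
\eta(\sigma)=\begin{cases}\sigma\ell,&\beta<1,\\ \sigma\ell^3,&\beta=1,\\ \sigma^{2-\beta},&\beta>1,\end{cases}
\qquad\qquad
\zeta(\sigma)=\begin{cases}\sigma^\beta,&\beta<1,\\ \sigma\ell^5,&\beta=1,\\ \sigma^{2-\beta},&\beta>1.\end{cases}
\]
We omit the argument when it is $\sigma$.

\begin{lemma}[Energy at short range and near the boundary]\label{energy}
Let
\[
Q_1(u)=\iint\frac{\sigma}{\sigma+\rho}\,(u(x)-u(y))^2J_\sigma(\rho),\qquad Q_2(u)=\int\theta^2(\Gamma u+u^2).
\]
In case (a) of Lemma~\ref{regularity},
\[
Q_1(u)\le C\zeta,\qquad Q_2(u)\le C\sigma\Lambda(\sigma)^2\le C\zeta,\qquad \int\theta^\beta u^2\le C\ell\zeta .
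\]
In case (b), $Q_1(u)\le C_B\eta$ and $Q_2(u)\le C_B\sigma$.
\end{lemma}

\begin{proof}
Decompose dyadically in $\rho$ and in $\dist(x,\partial\M)$. For $\gamma\in\{\beta,2\}$, Lemma~\ref{flows}(iv) and \eqref{strip} give
\begin{align*}
Q_1(u)&\le C\sigma\|u\|^2+C\sum_r\sigma r^{-1-\beta}\omega(u,Cr)^2,\\
\int\theta^\gamma(\Gamma u+u^2)&\le C\sigma^\gamma\cA(u)+C\sum_r(\sigma/r)^\gamma P(u,Cr),
\end{align*}
where the sums run over $r=2^j\sigma\le c$, $j\ge0$. Insert Lemma~\ref{regularity}. The first sum is at most $C\sigma\sum r^{1-\beta}\Lambda(r)^4\le C\zeta$ in case (a), and at most $C\sigma\sum r^{1-\beta}\Lambda(r)^2\le C\eta$ in case (b). For $\gamma=2$, the bounds for the terms of the second sum decrease geometrically from $r=\sigma$. For $\gamma=\beta$, that sum is at most $C\sigma^{\beta-1}\eta\le C\ell\zeta$.
\end{proof}

\subsection{Perturbation of the kernel}

Let $K(x,y)\asymp J_\sigma(\rho(x,y))$ be symmetric, and let $b\asymp1$. Consider
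\[
\tilde\cL u(x)=\frac1{b(x)}\int K(x,y)(u(x)-u(y))\,dy .
\]
This operator is self-adjoint in $L^2(b\,dx)$, and we denote its min-max values by $\tilde\lambda_k$. Set $\cG f=(1+\tilde\cL)^{-1}(f/b)$ and
\[
Q(u)=\frac12\iint|K-J_\sigma(\rho)|\,(u(x)-u(y))^2+\int|b-1|\,u^2 .
\]
The next lemma requires $Q$ to be small only on solutions of the unperturbed problem. As in \cite{GLV,Divol}, residuals are measured in the dual of the energy norm.

\begin{lemma}[Perturbation estimate]\label{perturb}
Fix $k$ and a sufficiently large constant $B$. Suppose that $Q(\phi)\le\alpha_1$ for every normalized eigenfunction $\phi\in\mathcal{F}_B$ of $\cL_\sigma$, and that $Q(\cR_\sigma f)\le\alpha_2\|f\|^2$ for every $f$. Then
\[
\|\cG-\cR_\sigma\|\le C\alpha_2,\qquad|\tilde\lambda_k-\lambda_{k,\sigma}|\le C\alpha_1,
\]
and every such $\phi$, with eigenvalue $\lambda$, satisfies
\begin{equation}\label{residual}
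\|\phi-(1+\lambda)(1+\tilde\cL)^{-1}\phi\|\le C\sqrt{\alpha_1\alpha_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\cA(u)=\frac12\iint K(u(x)-u(y))^2+\int bu^2$ and $\cD=\tilde\cA-\cA$. Then
\[
\tilde\cA\asymp\cA,\qquad Q\le C\cA,\qquad|\cD(u,v)|^2\le Q(u)Q(v),\qquad\tilde\cA(\cG f,v)=\langle f,v\rangle .
\]
For $u=\cR_\sigma f$ and $\tilde u=\cG f$ we have $\tilde\cA(\tilde u-u,v)=-\cD(u,v)$. Taking $v=\tilde u-u$ gives $\cA(\tilde u-u)\le CQ(u)$, and hence
\begin{equation}\label{QG}
Q(\cG f)\le C\alpha_2\|f\|^2 .
\end{equation}
Since $\langle(\cG-\cR_\sigma)f,f\rangle=-\cD(u,\tilde u)$ and $\cG-\cR_\sigma$ is self-adjoint in $L^2$, the first estimate follows. Next, for any $f$,
\[
\big\langle\phi-(1+\lambda)\cG(b\phi),f\big\rangle=\cD(\phi,\cG f)-(1+\lambda)\big\langle(b-1)\phi,\cG f\big\rangle .
\]
The right side is bounded by $CQ(\phi)^{1/2}Q(\cG f)^{1/2}$, so \eqref{QG} proves \eqref{residual}.

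By \eqref{dimension}, $Q(v)\le C\alpha_1\|v\|^2$ on $\mathcal{F}_B$. Testing with the first $k$ eigenfunctions gives $\tilde\lambda_k\le\lambda_{k,\sigma}+C\alpha_1$. For the converse, put $\nu=1+\lambda_{k,\sigma}$ and $\mathcal{B}(u)=\tilde\cA(u)-\nu\int bu^2$. Let $u$ be orthogonal in $L^2$ to the first $k-1$ eigenfunctions, and write $u=v+v'$ with $v\in\mathcal{F}_B$ and $v'\perp\mathcal{F}_B$. Then
\[
\mathcal{B}(v)\ge-C\alpha_1\|v\|^2,\qquad|\mathcal{B}(v,v')|\le C\sqrt{\alpha_1}\,\|v\|\,\cA(v')^{1/2}.
\]
Also $\mathcal{B}(v')\ge(c_1-C_1\nu/B)\cA(v')$, where $c_1,C_1$ do not depend on $B$. Since $\nu\le C$, we can fix $B$ so that this coefficient is at least $c_1/2$. Young's inequality gives $\mathcal{B}(u)\ge-C\alpha_1\|u\|^2$. This holds on a subspace of codimension $k-1$, so $\tilde\lambda_k\ge\lambda_{k,\sigma}-C\alpha_1$.
\end{proof}

\subsection{Cancellation for the corrected kernel}

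For the corrected kernel, a change of bandwidth affects the energy mainly through second differences.

\begin{lemma}[Cancellation]\label{cancel}
For the profile $\Phi_1$ and every $u\in L^2(\M)$,
\[
|\sigma\,\partial_\sigma\cE_\sigma(u)|\le C\big(P(u,C\sigma)+\sigma\cA(u)\big).
\]
\end{lemma}

\begin{proof}
Let $F_r=r^{-d}\iint(u(x)-u(y))^2(1-\rho/r)_+$. From $p\Psi(s)+s\Psi'(s)=p(p+1)(1-s)_+$ we obtain
\[
\sigma\,\partial_\sigma\cE_\sigma(u)=-\frac{p(p+1)}{2(2^{2-\beta}-1)}\,(2\sigma)^{-\beta}\,(4F_\sigma-F_{2\sigma}).
\]
We must show that $|4F_\sigma-F_{2\sigma}|\le CE$, where $E=\sigma^\beta(P(u,C\sigma)+\sigma\cA(u))$. By \eqref{Jbounds} and \eqref{strip},
\begin{equation}\label{negligible}
\sigma^{-d}\iint_{\rho\le C\sigma}\big(\sigma+1_{S_{C\sigma}}(x)\big)(u(x)-u(y))^2\le CE .
\end{equation}
Take a Lipschitz partition of unity $\{\chi\}$ subordinate to the charts of Lemma~\ref{flows}(iii). In each chart, with metric tensor $g$, put
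\[
m(x,z)=\chi(x)\,1_{\M\setminus S_{C_1\sigma}}(x)\,(1-|z|_{g(x)})_+\det g(x).
\]
The constant $C_1$ is chosen so large that all the translates below stay in $\M$. Write $D_zu(x)=u(x+z)-u(x)$. For $x\notin S_{C_1\sigma}$, bounded $z$ and $r\in\{\sigma,2\sigma\}$, we have $\rho(x,x+rz)/r=|z|_{g(x)}+\mathcal{O}(\sigma)$. The volume densities at the two points differ by $\mathcal{O}(\sigma)$. Hence \eqref{negligible} gives
\[
F_r=\sum_\chi\iint m(x,z)\,(D_{rz}u(x))^2\,dz\,dx+\mathcal{O}(E).
\]
Now use the identity
\begin{align*}
4(D_{\sigma z}u(x))^2-(D_{2\sigma z}u(x))^2
&=(D_{\sigma z}^2u(x))^2\\
&\quad+2\big[(D_{\sigma z}u(x))^2-(D_{\sigma z}u(x+\sigma z))^2\big].
\end{align*}
After a translation in $x$, the integral of the bracket against $m$ equals the integral of $(D_{\sigma z}u(x))^2$ against $m(x,z)-m(x-\sigma z,z)$. This weight is at most $C(\sigma+1_{S_{C\sigma}}(x))$ in absolute value, so the contribution is $\mathcal{O}(E)$ by \eqref{negligible}.

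Finally, split $\sigma z$ into coordinate steps. Then $D_{\sigma z}^2u$ is a signed sum of $d^2$ translates of functions $D_{se_i}D_{s'e_j}u$ with $0\le s,s'\le C\sigma$. Each has the form $v\circ T_s-v$ with $v=u\circ T'_{s'}-u$, for two flows $T,T'$ of the family. By \eqref{shift}, its squared norm is at most $C\sigma^\beta P(u,C\sigma)\le CE$.
\end{proof}

\subsection{The discrete operator}

Given finitely many weights $w_i,m_i>0$ and symmetric distance estimates $\hat d_{ij}\ge0$, we define
\begin{equation}\label{matrix}
(\hat Lu)_i=\frac1{m_i}\sum_jw_iw_jJ_\sigma(\hat d_{ij})(u_i-u_j).
\end{equation}
The matrix $-\hat L$ generates a reversible Markov chain. We denote the eigenvalues of $\hat L$ by $\hat\lambda_1\le\hat\lambda_2\le\cdots$. Following \cite{BIK}, we compare the weights with the cells of a partition of $\M$. The partition is used only in the analysis, and Section~\ref{application} constructs it for each algorithm.

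\begin{definition}[Accurate data]\label{accurate}
Fix $C_0$, and let $0\le\tau\le C_0\sigma$ and $0\le\delta\le1$. Given a partition of $\M$ into sets $V_i$ of positive volume, put
\[
a(x)=\frac{w_i}{|V_i|},\qquad b(x)=\frac{m_i}{|V_i|},\qquad\hat d(x,y)=\hat d_{ij}\qquad(x\in V_i,\ y\in V_j).
\]
The data are \emph{$(\sigma,\tau,\delta)$-accurate} if, for some such partition, the functions $a$, $b$ and $(\sigma+\hat d)/(\sigma+\rho)$ take values in $[1/C_0,C_0]$ and
\begin{gather}
|a-1|\le\delta+C_0\theta^2,\qquad|b-1|\le\delta+C_0\theta^2,\label{weights}\\
|\hat d-\rho|\le\tau+\big(\delta+C_0\theta(x)^2+C_0\theta(y)^2\big)(\sigma+\rho).\label{distances}
\end{gather}
\end{definition}

Thus $\tau$ is the resolution of the quadrature and $\delta$ is a relative error. Within distance $\sigma$ of the boundary, only orders of magnitude need to be correct.

Let $Iu=\sum_iu_i1_{V_i}$, with adjoint $(I^*f)_i=m_i^{-1}\int_{V_i}f$. Let $\Pi_k$ be the orthogonal projection onto the eigenspace of $\cL$ for $\lambda_k$. Take the eigenvectors of $\hat L$ whose indices $j$ satisfy $\lambda_j=\lambda_k$, and let $\hat\Pi_k$ be the orthogonal projection onto the span of their images under $I$. The errors we consider are
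\[
\eval=|\hat\lambda_k-\lambda_k|,\qquad\evec=\|\hat\Pi_k-\Pi_k\|,\qquad\eres=\|I(1+\hat L)^{-1}I^*-\cR\|.
\]

\begin{theorem}[Spectral convergence]\label{main}
Let $0<\beta<2$ and $k\ge1$. Suppose that the data are $(\sigma,\tau,\delta)$-accurate, with $\sigma$ and $\delta$ sufficiently small.
\begin{enumerate}
\item[(a)] For both profiles,
\[
\eval\le C(\eta+\delta),\qquad\eres\le C(\zeta+\delta),\qquad\evec\le C\sqrt{(\eta+\delta)(\zeta+\delta)}.
\]
\item[(b)] For the corrected profile,
\[
\eval\le C\Big(\sigma+\frac\tau\sigma\,\eta+\delta\Big).
\]
If $\beta>1$, the same bound holds for $\eres$ and $\evec$.
\item[(c)] If the bound on $b$ in \eqref{weights} is weakened to $|b-1|\le\delta+C_0\theta^\beta$, then for both profiles all three errors are at most $C(\ell\zeta+\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the bias.} Apply Lemma~\ref{perturb} with $K=J_{\sigma/2}(\rho)$ and $b=1$. By \eqref{Jbounds}, $Q\le CQ_1$, so Lemma~\ref{energy} gives $\alpha_1\le C\eta$ and $\alpha_2\le C\zeta$. These bounds are summable along $2^{-j}\sigma$, with sums comparable to their first terms. Hence $\cR_{2^{-j}\sigma}$ converges in norm.

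For $\Phi_0$, the forms $\cE_{2^{-j}\sigma}$ increase to the densely defined form $\cE$. Increasing convergence of nonnegative closed forms implies strong resolvent convergence \cite{Simon}, so the limit is $\cR$. For $\Phi_1$, Lemma~\ref{perturb} shows in the same way that the resolvents of the two profiles differ by $\mathcal{O}(\zeta)$, so the limit is again $\cR$. Summing, we find
\begin{equation}\label{bias}
\|\cR_\sigma-\cR\|\le C\zeta,\qquad|\lambda_{k,\sigma}-\lambda_k|\le C\eta .
\end{equation}
Let $\Pi_{k,\sigma}$ be the spectral projection of $\cL_\sigma$ for the indices $j$ with $\lambda_j=\lambda_k$. By \eqref{bias}, this cluster stays separated from the rest of the spectrum. By \eqref{residual} and the spectral theorem, each of its normalized eigenfunctions lies within $C\sqrt{\eta\zeta}$ of the range of $\Pi_{k,\sigma/2}$. The two ranges have the same dimension, so $\|\Pi_{k,\sigma}-\Pi_{k,\sigma/2}\|\le C\sqrt{\eta\zeta}$. Summing again gives $\|\Pi_{k,\sigma}-\Pi_k\|\le C\sqrt{\eta\zeta}$.

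\emph{Step 2: the bias of the corrected kernel.} The map $\sigma\mapsto\cL_\sigma$ is $C^1$ in operator norm, so $\lambda_{k,\sigma}$ is locally Lipschitz. At a point of differentiability, let $\sigma_j\to\sigma$ with $\sigma_j\ne\sigma$, and take normalized eigenfunctions $\phi_j$ for $\lambda_{k,\sigma_j}$. Since $\lambda_{k,\sigma}$ is isolated and has finite multiplicity, a subsequence converges to a normalized eigenfunction $\phi$ for $\lambda_{k,\sigma}$. The identity
\[
(\lambda_{k,\sigma_j}-\lambda_{k,\sigma})\langle\phi_j,\phi\rangle=\langle(\cL_{\sigma_j}-\cL_\sigma)\phi_j,\phi\rangle
\]
shows that $\partial_\sigma\lambda_{k,\sigma}=(\partial_\sigma\cE_\sigma)(\phi)$. This is bounded by Lemmas~\ref{cancel} and \ref{regularity}(b). Integrating from zero gives $|\lambda_{k,\sigma}-\lambda_k|\le C\sigma$.

If $\beta>1$, then $\Lambda=1$, and Lemmas~\ref{cancel} and \ref{regularity}(a) give
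\[
|\langle\partial_\sigma\cR_\sigma f,f\rangle|=|(\partial_\sigma\cE_\sigma)(\cR_\sigma f)|\le C\|f\|^2 .
\]
Thus $\|\cR_\sigma-\cR\|\le C\sigma$, and consequently $\|\Pi_{k,\sigma}-\Pi_k\|\le C\sigma$.

\emph{Step 3: the discretization error.} In the spirit of \cite{vLBB}, we extend the matrix to an operator on functions. Take $K=a(x)a(y)J_\sigma(\hat d(x,y))$, with $a$ and $b$ from Definition~\ref{accurate}. Then $\tilde\cL I=I\hat L$. On functions with mean zero on every $V_i$, the operator $\tilde\cL$ is multiplication by $b^{-1}\int K(\cdot,y)\,dy$. This function is constant on each cell and is at least $c\sigma^{-\beta}$. Hence $I$ identifies the eigenpairs of $\hat L$ and $\tilde\cL$ below $c\sigma^{-\beta}$, and
\[
\|\cG-I(1+\hat L)^{-1}I^*\|\le C\sigma^\beta .
\]
By \eqref{Jbounds} and Definition~\ref{accurate}, $K\asymp J_\sigma(\rho)$ and
\begin{equation}\label{Kerror}
|K-J_\sigma(\rho)|\le CJ_\sigma(\rho)\Big(\delta+\frac{\tau}{\sigma+\rho}+\theta(x)^2+\theta(y)^2\Big).
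\end{equation}
Therefore $Q\le C(\delta\cA+(\tau/\sigma)Q_1+Q_2)$. By Lemma~\ref{energy}, Lemma~\ref{perturb} applies with
\begin{equation}\label{alphas}
\alpha_1=C\Big(\delta+\frac\tau\sigma\eta+\sigma\Big),\qquad
\alpha_2=C\Big(\delta+\frac\tau\sigma\zeta+\sigma\Lambda(\sigma)^2\Big).
\end{equation}
Since $\sigma^\beta\le C\alpha_2$, we obtain
\[
|\hat\lambda_k-\lambda_{k,\sigma}|\le C\alpha_1,\qquad\|I(1+\hat L)^{-1}I^*-\cR_\sigma\|\le C\alpha_2 .
\]
The eigenvalue bound also holds for the indices in and adjacent to the cluster. The argument of Step 1 then gives $\|\hat\Pi_k-\Pi_{k,\sigma}\|\le C\sqrt{\alpha_1\alpha_2}$. These estimates prove (a) when combined with Step 1, and (b) when combined with Step 2.

In case (c), the bound on $Q(u)$ has the additional term $C\int\theta^\beta u^2$. An eigenfunction satisfies $\phi=(1+\lambda)\cR_\sigma\phi$, so Lemma~\ref{energy} allows $\alpha_1=\alpha_2=C(\ell\zeta+\delta)$. The rest of the argument is unchanged.
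\end{proof}

The kernel estimate \eqref{Kerror} also gives a direct replacement for the pointwise theorem of \cite{ABH}.

\begin{theorem}[Pointwise convergence]\label{pointwise}
Suppose that the data are $(\sigma,\tau,\delta)$-accurate and that $V_j\subset B(x_j,\tau)$ for points $x_j\in\M$. Let $f\in C^2(\M)$ and $\Theta=1+\int_\sigma^1r^{-\beta}dr$. At points $x_i$ whose distance from $\partial\M$ is bounded below,
\[
|(\hat Lf)_i-\cL f(x_i)|\le C\|f\|_{C^2}\big((\sigma+\delta)\Theta+\tau\sigma^{-\beta}\big),
\]
where $\hat L$ acts on the vector $(f(x_j))_j$.
\end{theorem}

\begin{proof}
Let $\|f\|_{C^2}=1$, and write \eqref{matrix} as an integral over $y$ with kernel $K/b$. Replacing $f(x_j)$ by $f(y)$ on $V_j$ costs $C\tau\sigma^{-\beta}$. We have $\theta\le C\sigma$ near $x_i$ and $\int\theta^2\le C\sigma$. By \eqref{Kerror}, replacing $K/b$ by $J_\sigma(\rho(x_i,y))$ therefore costs $C((\sigma+\delta)\Theta+\tau\sigma^{-\beta})$.

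It remains to integrate $f(x_i)-f(y)$ against $G(\rho)$, where $G(r)=r^{-p}-J_\sigma(r)$ satisfies $|G|+r|G'|\le Cr^{-p}\min(1,\sigma/r)$. The region away from $x_i$ contributes $\mathcal{O}(\sigma)$. Near $x_i$, use graph coordinates $z$ over the tangent plane, in which
\begin{equation}\label{graphcoords}
\rho(x_i,y)=|z|\,(1+\mathcal{O}(|z|^2)),\qquad dy=(1+\mathcal{O}(|z|^2))\,dz .
\end{equation}
The term $(\nabla f(x_i)\cdot z)G(|z|)$ is odd and drops out of the principal value. The remainder is at most $C\int_{|z|<1}|z|^{2-p}\min(1,\sigma/|z|)\,dz\le C\sigma\Theta$.
\end{proof}

Pointwise convergence thus holds if $\tau=o(t)$ and $\delta$ is $o(1)$, $o(1/\ell)$ or $o(t^{1-1/\beta})$, for $\beta<1$, $\beta=1$ or $\beta>1$ respectively. The argument of \cite{ABH} requires $\delta=o(t^{1+(d+2)/\beta})$. Spectral convergence needs only $\tau=\mathcal{O}(\sigma)$ and $\delta\to0$.

\section{Application to fractional diffusion maps}\label{application}

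We now verify Definition~\ref{accurate} for weights and distances computed from a finite set $X\subset\M$. We call $X$ \emph{$h$-dense} if every point of $\M$ lies within Euclidean distance $h$ of $X$.

\subsection{Estimating the distances}

If $\rho$ is Euclidean, no estimation is needed, and in this section $d_G(z,z')$ then stands for $|z-z'|$. If $\rho=d_g$, let $d_G(z,z')$ be the least length of a polygon from $z$ to $z'$ whose edges are shorter than a radius $r$ and whose intermediate vertices lie in $X$. This is the graph distance of Isomap \cite{BSLT}. Whenever $\rho=d_g$ in this section, we assume that
\begin{equation}\label{chord}
d_g(x,y)\le|x-y|+C|x-y|^3\qquad\text{for all }x,y\in\M .
\end{equation}
This holds on convex domains. It also holds if $\partial\M$ is empty or $C^2$. Indeed, $\M$ then has positive reach $R$, and $d_g(x,y)\le2R\arcsin(|x-y|/2R)$ for $|x-y|<2R$ \cite{BLW}.

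\begin{lemma}[Graph distance]\label{graph}
Let $X$ be $h$-dense, let $z,z'\in\mathbb{R}^n$ lie within distance $\varepsilon$ of $x,x'\in\M$ respectively, and let $8(h+\varepsilon)\le r\le c$. Then
\[
|d_G(z,z')-\rho(x,x')|\le C(r^2+h^2/r^2)\,\rho(x,x')+C\varepsilon .
\]
\end{lemma}

Bounds of this form are known for data points on smooth surfaces \cite{AC}. We prove the version needed here in \ref{proofs}.

\subsection{The original algorithm}

Let $x_1,\dots,x_N$ be independent samples from a density $q$ on $\M$. The algorithm of \cite{ABH} takes $\hat d_{ij}=d_G(x_i,x_j)$ with radius $r=\sigma$, uses the profile $\Phi_0$, and forms
\[
\hat q_i=\frac{(2\pi\sigma^2)^{-d/2}}N\sum_je^{-|x_i-x_j|^2/(2\sigma^2)},\qquad
H_{ij}=\frac{J_\sigma(\hat d_{ij})/\hat q_j}{\sum_lJ_\sigma(\hat d_{il})/\hat q_l}.
\]
It returns the eigenvectors of $H$ and the numbers $\lambda_k^{\rm out}=-t^{-1}\log\mu_k$, where $t=\sigma^\beta$ and $\mu_k$ is the $k$-th largest eigenvalue of $H$. Let $\kappa_0=\int_{\mathbb{R}^d}\Phi_0(|z|)\,dz$ and $h_N=(\log N/N)^{1/d}$.

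\begin{theorem}[Convergence of the original algorithm]\label{original}
Let $q$ be Lipschitz and positive on $\M$, and let $Ch_N\le\sigma\le c$. With probability at least $1-N^{-2}$,
\[
|\kappa_0\lambda_k^{\rm out}-\lambda_k|+\evec+\eres\le C\Big(\ell\zeta+(h_N/\sigma)^{\min(2,d/2)}\Big),
\]
where $\evec$ and $\eres$ refer to $\hat L=\kappa_0(1-H)/t$.
\end{theorem}

\begin{proof}
This matrix has the form \eqref{matrix} with
\[
w_i=\frac1{N\hat q_i},\qquad m_i=w_is_i,\qquad s_i=\frac t{\kappa_0}\sum_jw_jJ_\sigma(\hat d_{ij}).
\]
Put $\delta=\sigma+t+(h_N/\sigma)^{\min(2,d/2)}$. Suppose that $0\le f\le C\sigma^{-d}$ and $\int f\le C$. By Bernstein's inequality, the sample mean of $f$ is within $C(h_N/\sigma)^{d/2}$ of its expectation, except with probability $N^{-5}$. We apply this to $\mathcal{O}(N)$ functions below. For a function centered at $x_i$ we condition on $x_i$, whose own contribution is $\mathcal{O}(1/(N\sigma^d))$. A union bound over a net also shows that the sample is $Ch_N$-dense except with probability $N^{-5}$.

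Partition $\M$ into the Voronoi cells of a maximal $\sigma$-separated subset of $\M$. They have diameter $\mathcal{O}(\sigma)$ and volume comparable to $\sigma^d$. Divide each into pieces $V_i$ of equal volume, one for each sample in it. Then $|V_i|=(1+\mathcal{O}(\delta))/(Nq(x_i))$.

The expansions \eqref{graphcoords} hold on the ball of radius $c\min(1,\dist(x_i,\partial\M))$ about $x_i$, and $\theta\le C\theta(x_i)$ on that ball. Outside it, the Gaussian has mass $\mathcal{O}(\sigma^2+\theta(x_i)^2)$ and $tJ_\sigma$ has mass $\mathcal{O}(t+\theta(x_i)^\beta)$. It follows that $\hat q_i\asymp1$ and $\hat q_i=q(x_i)+\mathcal{O}(\delta+\theta(x_i)^2)$, and that
\begin{align*}
t\int J_\sigma(\rho(x_i,y))\,dy&=\kappa_0+\mathcal{O}(t+\theta(x_i)^\beta),\\
t\int J_\sigma(\rho(x_i,y))\,\theta(y)^2\,dy&=\mathcal{O}(t+\theta(x_i)^\beta).
\end{align*}
The estimate for $\hat q_i$ gives $a\asymp1$ and $a=1+\mathcal{O}(\delta+\theta^2)$. Lemma~\ref{graph} gives $\hat d_{ij}=(1+\mathcal{O}(\delta))\rho(x_i,x_j)$. Thus the conditions on $\hat d$ hold with $\tau=C\sigma$, and $s_i\asymp1$.

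In $s_i$, substitute $w_j=(1+\mathcal{O}(\delta+\theta(x_j)^2))/(Nq(x_j))$ and compare the resulting sample means with the two integrals above. This gives $s_i=1+\mathcal{O}(\delta+\theta(x_i)^\beta)$. Since $b=as_i$ on $V_i$, Theorem~\ref{main}(c) applies. To finish, note that $\kappa_0\lambda_k^{\rm out}=\hat\lambda_k+\mathcal{O}(t)$ and $\sigma+t\le C\zeta$.
\end{proof}

On convex domains, Theorem~\ref{original} proves the conjecture of \cite[Section~5.3]{ABH}. On a smooth nonconvex domain, shortest paths lead to the kernel $d_g^{-p}$, which differs from the regional one. Omitting the shortest path step recovers the regional fractional Laplacian on every bounded Lipschitz domain.

\subsection{An algorithm with the optimal rate}

The density estimate and the left normalization both contribute to the error in Theorem~\ref{original}. Algorithm~\ref{alg} replaces them by volumes measured on estimated tangent planes. It has $\mathcal{O}(\tau^{-d})$ nodes. For $\tau=6h$ all of them are data points, while smaller $\tau$ adds auxiliary nodes computed from the data. The algorithm does not need to locate the boundary.

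\begin{algorithm}[H]
\caption{Fractional diffusion map with tangent plane quadrature}\label{alg}
\begin{algorithmic}
\State {\bf Inputs:} an $h$-dense set $X\subset\M$, the numbers $h,d,\beta$, a profile, a bandwidth $\sigma\ge h$ and a mesh size $\tau\in[h^2,6h]$
\State Choose a maximal $h$-separated subset $Y\subset X$, and for $y\in Y$ put
\[
\psi_y(z)=\frac{(3h-|z-y|)_+}{\max\{h,\ \sum_{y'\in Y}(3h-|z-y'|)_+\}},\qquad z\in\mathbb{R}^n
\]
\For{$y\in Y$}
\State Find a $d$-plane $\Sigma_y\ni y$ minimizing $\max_{x\in X\cap B(y,5h)}\dist(x,\Sigma_y)$
\State Tile $\Sigma_y$ by a grid of cubes of side $\tau$, one of them centered at $y$
\State For each cube $\Omega_i$ with $\int_{\Omega_i}\psi_y>0$, create a node $z_i$ at its center
\State Give this node the weights $w_i=m_i=\int_{\Omega_i}\psi_y$
\EndFor
\State Set $\hat d_{ij}=d_G(z_i,z_j)$, with radius $r=\sqrt h$
\State {\bf Output:} the matrix $\hat L$ of \eqref{matrix} and its eigenpairs
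\end{algorithmic}
\end{algorithm}

We call $y\in Y$ \emph{interior} if $\dist(y,\partial\M)\ge20h$. The following lemma is proved in \ref{proofs}.

\begin{lemma}[Tangent planes]\label{planes}
Let $h\le c$ and let $y$ be interior. The orthogonal projection of $\M\cap B(y,10h)$ to $\Sigma_y$ has an inverse $\varphi_y$ on $\Sigma_y\cap B(y,3h)$, with $|\varphi_y(z)-z|\le Ch^2$ and Jacobian $1+\mathcal{O}(h^2)$.
\end{lemma}

\begin{theorem}[Optimal rate]\label{optimal}
Let $0<\beta<2$ and $h\le\sigma\le c$. For every $h$-dense set $X$, the data produced by Algorithm~\ref{alg} are $(\sigma,C\tau,Ch)$-accurate. In particular:
\begin{enumerate}
\item[(a)] With the corrected profile, $\sigma=h$ and $\tau=h^2/\eta(h)$,
\[
|\hat\lambda_k-\lambda_k|\le Ch .
\]
If $\beta>1$, then also $\evec+\eres\le Ch$.
\item[(b)] With $\tau=6h$ and $\sigma=h$, both profiles give $\eval\le C\eta(h)$. If $\beta>1$, then $\tau=6h$, $\sigma=h^{1/\beta}$ and the corrected profile make all three errors $\mathcal{O}(h^{1/\beta})$.
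\end{enumerate}
\end{theorem}

\begin{proof}
The set $Y$ is $2h$-dense, and balls of radius $Ch$ contain a bounded number of its points. Hence the $\psi_y$ sum to one on $\M$, are $C/h$-Lipschitz on $\mathbb{R}^n$, and satisfy $\psi_y\ge c$ on $B(y,h)$. In particular, $\int_\M\psi_y\asymp h^d\asymp\int_{\Sigma_y}\psi_y$. To a node $i$ created from $y$, associate the function on $\M$
\[
g_i=\begin{cases}(\psi_y1_{\Omega_i})\circ\varphi_y^{-1},&y\text{ interior},\\[2pt]
w_i\,\psi_y\big/\int_{\Sigma_y}\psi_y,&\text{otherwise},\end{cases}
\]
where the first expression is extended by zero. Then $\int g_i\asymp w_i$ in both cases, and $\int g_i=(1+\mathcal{O}(h^2))w_i$ in the first. By Lemma~\ref{planes}, the functions $g_i$ of a given $y$ sum to $\psi_y+\mathcal{O}(h)$ and vanish outside $B(y,4h)$. So $\bar g=\sum_ig_i=1+\mathcal{O}(h)$ on $\M$.

Divide each atom $A$ of the finite algebra generated by the sets $\{g_i>0\}$ into pieces of volumes $\int_Ag_i/\bar g$. Collecting the pieces gives a partition with $V_i\subset\{g_i>0\}$ and $|V_i|=\int g_i/\bar g$.

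If $y$ is interior, then $a=b=1+\mathcal{O}(h)$ on $V_i$, and $V_i$ lies within $C\tau$ of $z_i$. Otherwise $a=b\asymp1$ and $\theta\ge c$ on $V_i$, and $V_i$ lies within $Ch$ of $z_i$. This proves \eqref{weights}. Lemma~\ref{graph} with $r=\sqrt h$ gives $|\hat d-\rho|\le Ch\rho+C\tau$ when both cells come from interior points, and $|\hat d-\rho|\le Ch\rho+Ch$ in all cases. This proves \eqref{distances} and $\sigma+\hat d\asymp\sigma+\rho$. Statements (a) and (b) now follow from Theorem~\ref{main}.
\end{proof}

A sample of size $N$ from any density bounded below is $Ch_N$-dense with probability at least $1-N^{-2}$. Theorem~\ref{optimal}(a) then gives eigenvalue error $\mathcal{O}((\log N/N)^{1/d})$.

\begin{remark}[Small bandwidths]
{\rm For $\tau=6h$, distinct nodes satisfy $\hat d_{ij}\ge h$. If $0\le\sigma\le h$, the original kernel $(\sigma+\hat d_{ij})^{-p}$ is then also the kernel with bandwidth $h$ and distances $\hat d_{ij}+\sigma-h$, $i\ne j$. These data are $(h,Ch,Ch)$-accurate. So $\eval\le C\eta(h)$ for every $\sigma\in[0,h]$, including zero. This agrees with the insensitivity to the bandwidth seen in the experiments of \cite{ABH}.}
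\end{remark}

\section{Examples and lower bounds}\label{examples}

We first show that the eigenvalue and resolvent exponents in Theorem~\ref{main}(a) are sharp for the original kernel on every $\M$. We then give lower bounds that apply to every algorithm.

\subsection{Bias of the original kernel}

\begin{theorem}[Sharpness of the bias]\label{sharp}
For the profile $\Phi_0$, $k\ge2$ and small $\sigma$,
\[
\lambda_k-\lambda_{k,\sigma}\ge c\,\sigma^{\min(1,2-\beta)},\qquad\|\cR_\sigma-\cR\|\ge c\,\sigma^{\min(\beta,2-\beta)},
\]
where $c>0$ depends on $\M$, $\beta$ and $k$.
\end{theorem}

\begin{proof}
Let $u$ range over the unit vectors with mean zero in the span of the first $k$ eigenfunctions of $\cL$. We claim that $\sigma^{-d-2}\iint_{\rho\le\sigma}(u(x)-u(y))^2\ge c$ for small $\sigma$. Otherwise this quantity tends to zero along some $\sigma_j\to0$ and $u_j\to u$. As in \cite{BBM}, it controls the squared $L^2$ norm of the gradient of $u_j$ mollified at scale $c\sigma_j$ in any interior chart. Then $u$ would be constant, which is impossible.

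The difference $\rho^{-p}-(\sigma+\rho)^{-p}$ is at least $c\sigma$ everywhere, and at least $c\sigma^{-p}$ where $\rho\le\sigma$. So $\cE(u)-\cE_\sigma(u)\ge c\max(\sigma,\sigma^{2-\beta})$. Both forms are unchanged by adding a constant to $u$, and the min-max principle gives the first bound.

The first bound implies $\|\cR_\sigma-\cR\|\ge c\sigma^{2-\beta}$. Finally, $\|\cL_\sigma\|\le C\sigma^{-\beta}$ gives $\cR_\sigma\ge c\sigma^\beta$. Since $\cR$ is compact, $\|\cR_\sigma-\cR\|\ge c\sigma^\beta$.
\end{proof}

These errors persist with exact weights and distances, however fine the cells are. For $\beta>1$, \eqref{alphas} shows more: $\lambda_k-\hat\lambda_k\asymp\sigma^{2-\beta}$ for all accurate data with $\tau\le c\sigma$ and $\delta\le c\sigma^{2-\beta}$.

\subsection{Flat manifolds with unknown boundary}

Let $\rho$ be Euclidean. Let $\mathcal{C}$ be the class of domains
\[
\{s\xi:\xi\in S^{d-1},\ 0\le s\le\varrho(\xi)\}\subset\mathbb{R}^d,
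\]
where $\varrho:S^{d-1}\to[1,2]$ is $1$-Lipschitz. These domains have uniform Lipschitz character, so the constant in the eigenvalue bound of Theorem~\ref{optimal} is uniform over $\mathcal{C}$. The lower bound in (b) below uses priors with matching moments, as in \cite{CaiLow,WuYang}.

\begin{theorem}[Optimality]\label{minimax}
Let $0<\beta<2$ and $k\ge2$.
\begin{enumerate}
\item[(a)] For small $h$, every estimator of $\lambda_k$ has error at least $ch$ for some $\M\in\mathcal{C}$ and some $h$-dense subset of $\M$.
\item[(b)] Suppose that the data are $N$ independent samples from a density $q$ on $\M\in\mathcal{C}$ with $\sup q\le2\inf q$. For every $\varepsilon>0$ and all large $N$,
\[
c_\varepsilon N^{-1/d-\varepsilon}\le\inf_{\hat\lambda}\ \sup_{\M,q}\ \mathbb{E}\,|\hat\lambda-\lambda_k(\M)|\le C\Big(\frac{\log N}N\Big)^{1/d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) An $h/2$-dense subset of the unit ball is $h$-dense in the ball of radius $1+h/2$. The eigenvalues of the two balls differ by the factor $(1+h/2)^{-\beta}$.

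(b) Since $\lambda_k\le C$ on $\mathcal{C}$, we may truncate every estimator to $[0,C]$. The upper bound then follows from Theorem~\ref{optimal}(a).

For the lower bound, put $r=N^{-1/d-\varepsilon/2}$. Take a partition of unity $\{\chi_j\}$ on $S^{d-1}$ with $\mathcal{O}(r^{1-d})$ members, Lipschitz constants $\mathcal{O}(1/r)$ and supports of diameter $\mathcal{O}(r)$. We choose it so that it splits into a bounded number of families, each with disjoint supports. For a small constant $c_0$, the function $\varrho=1+c_0r\sum_{j\in\mathcal{J}}\chi_j$ defines a domain in $\mathcal{C}$ for every index set $\mathcal{J}$.

The empty and the full index sets give two balls whose $k$-th eigenvalues differ by at least $cr$. Add the families one at a time. At some stage, adding a single family to a domain $\M_0$ changes $\lambda_k$ by at least $cr$. The members of this family attach disjoint bumps of volume $\mathcal{O}(r^d)$ to $\M_0$. Let $\bar\lambda(s)$ be the expectation of $\lambda_k$ when each bump is present independently with probability $s$. Then
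\begin{equation}\label{ends}
|\bar\lambda(1)-\bar\lambda(0)|\ge cr,\qquad|\bar\lambda(s)-\bar\lambda(0)|\le Csr^{1-d}.
\end{equation}

Fix an integer $m\ge1$. Solving a Vandermonde system on $m+1$ points of $[1,2]$ gives a signed measure of mass one whose moments of orders $1,\dots,m$ vanish. After a common normalization, its positive and negative parts are measures $\nu_+$ and $\nu_-$ with masses $1$ and $\kappa\in(0,1)$, and with equal moments of these orders. The sequence $1,\kappa,\kappa^2,\dots$ falls below $r^{d+1}$ after $\mathcal{O}(\log N)$ steps. By \eqref{ends}, one of its terms $s$ satisfies
\begin{equation}\label{separation}
|\bar\lambda(s)-\bar\lambda(\kappa s)|\ge cr/\log N .
\end{equation}
Define two priors by drawing independent values $U_j$, one for each bump, from $(1-s)\delta_0+s\nu_+$ or from $(1-\kappa s)\delta_0+s\nu_-$. Bump $j$ is present if $U_j\ne0$. The density is proportional to the function $f$ that equals $1$ on $\M_0$ and $U_j$ on bump $j$. The prior means of $\lambda_k$ are $\bar\lambda(s)$ and $\bar\lambda(\kappa s)$.

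Consider a Poisson process with intensity $2Nf/|\M_0|$. The number of points in bump $j$ is Poisson with mean $\mu_jU_j$, where $\mu_j\le CNr^d\le1$. Expand its probabilities in powers of $\mu_j$. The terms of degree at most $m$ agree under the two priors, so the two laws of this count differ in total variation by at most $\sum_{l>m}(4\mu_j)^l/l!\le C\mu_j^{m+1}$. Given the counts, the positions have the same law under both priors. The two laws of the process therefore differ by at most $Cr^{1-d}(Nr^d)^{m+1}$. This is $\mathcal{O}(r^2)$ if $m$ is large in terms of $\varepsilon$ and $d$.

The process has at least $N$ points except with probability $e^{-cN}$. In that case, given the $U_j$, a random choice of $N$ of its points is an independent sample from $f/\int f$. Apply the estimator to these points, and return zero if there are too few. Its expectations under the two priors differ by $\mathcal{O}(r^2)$. Each differs from the corresponding prior mean of $\lambda_k$ by at most the maximal risk plus $Ce^{-cN}$. By \eqref{separation}, the maximal risk is at least $cr/\log N\ge c_\varepsilon N^{-1/d-\varepsilon}$.
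\end{proof}

\section{Conclusion and future work}\label{conclusion}

Fractional diffusion maps converge spectrally to the operator whose jump kernel is a power of the distance supplied to the algorithm. The original kernel has a bias that deteriorates as $\beta\to2$. A correction near the origin removes this loss, and tangent plane quadrature then gives the optimal eigenvalue rate $\mathcal{O}(h)$ for all $\beta\in(0,2)$.

Some questions remain. We do not know whether the logarithms in $\eta$ and $\zeta$ are necessary, and we have not shown that the eigenvector bounds or the rate in Theorem~\ref{original} are sharp. Theorem~\ref{minimax}(b) determines the minimax exponent but not the subpolynomial factor. The lower bounds of that theorem use an unknown boundary, so faster rates may be possible on smooth closed manifolds. It would also be useful to reach the rate $\mathcal{O}(h)$ for $\beta>1$ without auxiliary nodes.

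\appendix

\section{Proofs of technical lemmas}\label{proofs}

\subsection{Proof of Lemma \ref{flows}}

\begin{proof}
Cover $\M$ by finitely many charts $U'\Subset U$ of the surrounding submanifold. We arrange that either $U$ lies in the interior of $\M$, or $\M\cap U$ is the region above a Lipschitz graph. In the second case, make a linear change of coordinates so that $e_1,\dots,e_d$ lie strictly inside the upward cone determined by the Lipschitz constant. Take a smooth cutoff $\chi\ge0$, supported in $U$ and equal to one near $\overline{U'}$. The family consists of the flows of the fields $\chi e_j$. They map $\M$ into itself for $s\ge0$, and (iii) holds.

The fields are $C^1$ and are Lipschitz for the Euclidean distance. Gronwall's inequality gives (i) for that distance. Since $T_s$ maps paths in $\M$ to paths in $\M$, (i) also holds for $d_g$. The bound on the Jacobian gives $|Z_s|\le Cs$. If $s$ is small and $x\in S_{cs}$, then $x$ lies in a boundary chart $U'$ at height at most $Ccs$ above the graph. For $c$ small, $x-se_1$ lies below the graph, so $x\notin T_s\M$ for the flow of $\chi e_1$. This proves (ii).

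For (iv), consider the points $x\in U'\cap\M$ with $x+z\in\M$, where $|z|\le Cr$. Write $z=z^+-z^-$, where $z^\pm$ are the coordinatewise positive and negative parts. The point $x+z^+=(x+z)+z^-$ is reached from each of $x$ and $x+z$ by $d$ forward flows. By (i), the $L^2$ norm of $u(x+z)-u(x)$ over these $x$ is at most $C\omega(u,Cr)$. Squaring, integrating in $z$ and summing over the charts proves (iv).
\end{proof}

\subsection{Proof of Lemma \ref{graph}}

\begin{proof}
The Euclidean case is the triangle inequality, so let $\rho=d_g$. Moving the endpoints of an admissible polygon to $x$ and $x'$ adds at most $2\varepsilon$ to its length and leaves its edges shorter than $2r$. Applying \eqref{chord} to each edge gives $d_g(x,x')\le(1+Cr^2)(d_G(z,z')+2\varepsilon)$.

For the upper bound, a single edge suffices if $d_g(x,x')\le r/2$. Otherwise cut a shortest path into $m$ arcs of equal length $l\in[r/4,r/2]$, with endpoints $y_0,\dots,y_m$. By \eqref{chord}, $|y_{j+1}-y_{j-1}|\ge2l-Cl^3$. The parallelogram law then gives $|y_{j+1}-2y_j+y_{j-1}|\le Cl^2$. For $0<j<m$ choose $y_j+v_j\in X$ with $|v_j|\le h$, and put $v_0=v_m=0$. Expanding the squares and summing the cross terms by parts, we obtain
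\[
\sum_j|y_{j+1}+v_{j+1}-y_j-v_j|^2\le m\,(l^2+Cl^2h+4h^2).
\]
By the Cauchy--Schwarz inequality, this polygon has length at most $(1+Ch+Ch^2/r^2)\,d_g(x,x')$. Moving its endpoints to $z$ and $z'$ adds at most $2\varepsilon$ and leaves its edges shorter than $r$. Since $2h\le r^2+h^2/r^2$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{planes}}

\begin{proof}
Translate so that $y=0$, and let $T$ be the tangent plane at $y$. In $B(0,10h)$, the manifold is a graph over $T$ with height $\mathcal{O}(h^2)$ and slope $\mathcal{O}(h)$. Since $T$ competes in the minimization, every point of $X\cap B(0,5h)$ is within $Ch^2$ of $\Sigma_y$.

Let $\gamma$ be the maximum of $\dist(v,\Sigma_y)$ over unit vectors $v\in T$, and let $v$ attain it. The point of $\M$ above $3hv$ is within $h$ of some $x\in X\cap B(0,5h)$. Thus $x=3hv+v'+\mathcal{O}(h^2)$ with $v'\in T$ and $|v'|\le h$. Taking distances to $\Sigma_y$ gives $3h\gamma\le h\gamma+Ch^2$, so $\gamma\le Ch$. Hence $\M\cap B(0,10h)$ is also a graph with slope $\mathcal{O}(h)$ over a region of $\Sigma_y$ containing $\Sigma_y\cap B(0,3h)$. This graph passes through the origin, and both estimates follow.
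\end{proof}

\end{document}
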